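# Optimal Convex Combinations of Basic Kernels by Direct Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Argyriou, Micchelli and Pontil on learning a kernel from a compact family of basic kernels. The theorem states that the associated minimax problem has a saddle point whose kernel combines at most $m+1$ basic kernels, $m$ being the number of examples. We minimize the regularized error itself and obtain both saddle point inequalities from one derivative in one real variable. The proof is self-contained. It needs no minimax theorem, no separation theorem and no rule for differentiating a maximum. It also gives the sharp bound $m$, and it applies when the conjugate of the loss is not differentiable.

## 1 Introduction

Many learning methods fit a function to data at inputs $x_1,\dots,x_m$ by minimizing

$$Q_\mu(f,K):=Q\big(f(x_1),\dots,f(x_m)\big)+\mu\|f\|_K^2 \tag{1}$$

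over the reproducing kernel Hilbert space $\mathcal H_K$ of a kernel $K$. Here $Q$ is a convex loss, which incorporates the observed outputs, and $\mu>0$. One may select the kernel by minimizing (1) over $K$ as well. Lanckriet et al. [10] did this for combinations of finitely many basic kernels. Argyriou, Micchelli and Pontil [2] treated the mixtures

$$\mathcal K(G):=\left\{\int_\Omega G(\omega)\,dp(\omega):p\in\mathcal P(\Omega)\right\}, \tag{2}$$

where the basic kernel $G(\omega)$ depends continuously on a parameter in a compact space $\Omega$, and $\mathcal P(\Omega)$ denotes the probability measures on $\Omega$. For related analysis and algorithms, see [1, 7, 11, 12].

The main result of [2], Theorem 1 there, provides a saddle point for this problem in which $p$ has at most $m+1$ atoms. Its proof starts on the dual side. It minimizes a maximum over $\Omega$, which is a nonsmooth function, and then has to recover the kernel as a multiplier.

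In this paper we start on the primal side, where no multiplier has to be found. The kernel is one of the variables, and the dual vector is the coefficient vector of $f$ times $-2\mu$. A linear dependence among vectors in $\mathbb R^m$ shortens any long combination of basic kernels, which gives both the existence of a minimizer and the bound on the number of atoms. Moving this minimizer along a segment gives everything else.

The devices we use have precedents in kernel learning [5, 8, 11] and in the design of experiments [6, 9]. Our contribution is to arrange them into an elementary proof of the whole theorem. Section 2 fixes the notation. Section 3 contains the theorem and its proof, followed by a comparison with earlier arguments and an example showing that the number of atoms cannot be reduced further.

## 2 Background and Notation

We adopt the setting of [2]. We write $\mathbb N_n:=\{1,\dots,n\}$ and use $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm. We fix $\mu>0$ and a set $\mathbf x=\{x_j:j\in\mathbb N_m\}$ of $m$ points in a set $\mathcal X$. For a symmetric function $K:\mathcal X\times\mathcal X\to\mathbb R$ we put $K_{\mathbf x}:=(K(x_i,x_j):i,j\in\mathbb N_m)$. The class $\mathcal A_+(\mathcal X)$ consists of those $K$ whose matrix on every finite subset of $\mathcal X$ is positive definite.

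Let $\Omega$ be a nonempty compact Hausdorff space. A map $G:\Omega\to\mathcal A_+(\mathcal X)$ is called *continuous* if $\omega\mapsto G(\omega)(x,t)$ is continuous for all $x,t\in\mathcal X$. The matrix of $G(\omega)$ on $\mathbf x$ is denoted by $G_{\mathbf x}(\omega)$.

Throughout, the loss $Q:\mathbb R^m\to\mathbb R$ is convex, hence continuous, and bounded below. Its conjugate is the convex function

$$Q^*(c):=\sup\{(c,v)-Q(v):v\in\mathbb R^m\},\qquad c\in\mathbb R^m, \tag{3}$$

which may take the value $+\infty$. We seek a saddle point of

$$R(c,K):=\frac1{4\mu}(c,K_{\mathbf x}c)+Q^*(c),\qquad c\in\mathbb R^m,\ K\in\mathcal K(G). \tag{4}$$

In [2], $Q^*$ is assumed to be differentiable everywhere. We need this only for the assertion in which its gradient appears.

## 3 Construction of an Optimal Kernel

The following statement contains [2, Theorem 1], with $m$ in place of $m+1$.

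**Theorem 1.** *Let $\Omega$ be a nonempty compact Hausdorff space and let $G:\Omega\to\mathcal A_+(\mathcal X)$ be continuous. There are a vector $\hat c\in\mathbb R^m$ and a discrete probability measure $\hat p$ with at most $m$ atoms such that the kernel $\hat K=\int_\Omega G(\omega)\,d\hat p(\omega)$ satisfies*

$$R(\hat c,K)\le R(\hat c,\hat K)\le R(c,\hat K),\qquad c\in\mathbb R^m,\ K\in\mathcal K(G), \tag{5}$$

*and every atom $\hat\omega$ of $\hat p$ satisfies*

$$R(\hat c,G(\hat\omega))=\max\{R(\hat c,G(\omega)):\omega\in\Omega\}. \tag{6}$$

*The vector $\hat c$ is the only minimizer of $R(\cdot,\hat K)$. If $Q^*$ is differentiable everywhere, $\hat c$ is the only solution of*

$$\frac1{2\mu}\hat K_{\mathbf x}\hat c+\nabla Q^*(\hat c)=0. \tag{7}$$

**Proof.** Let $\mathcal M$ be the set of finite convex combinations of the matrices $G_{\mathbf x}(\omega)$, and let $\mathcal M_m$ be the set of those with at most $m$ terms. All these matrices are positive definite. We shall minimize

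$$F(a,A):=Q(Aa)+\mu(a,Aa),\qquad a\in\mathbb R^m,\ A\in\mathcal M.$$

*Step 1: $F$ has a minimizer with $A\in\mathcal M_m$.* We first show that any pair $(a,A)$ can be replaced by one in $\mathbb R^m\times\mathcal M_m$ without increasing $F$. This is clear if $a=0$. So let $a\ne0$ and $A=\sum_{j\in\mathbb N_n}\lambda_jG_j$, where $G_j=G_{\mathbf x}(\omega_j)$, all $\lambda_j>0$ and $n>m$.

The vectors $G_ja$ are linearly dependent, so $\sum_j\beta_jG_ja=0$ for some $\beta\neq0$. Choose the sign of $\beta$ so that $\sum_j\beta_j\ge0$. Then some $\beta_j$ is positive, and we scale $\beta$ so that $\max_j\beta_j/\lambda_j=1$. The numbers $\lambda_j-\beta_j$ are nonnegative, one of them is zero, and their sum $s$ is at most $1$. Also $s>0$, because $\sum_j(\lambda_j-\beta_j)G_ja=Aa\ne0$. The pair

$$a':=sa,\qquad A':=\frac1s\sum_{j\in\mathbb N_n}(\lambda_j-\beta_j)G_j$$

satisfies $A'a'=Aa$ and $(a',A'a')=s(a,Aa)$. Thus $F(a',A')\le F(a,A)$, and $A'\in\mathcal M$ has fewer terms. We repeat until at most $m$ terms remain.

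The set $\mathcal M_m$ is compact, being a continuous image of the product of $\Omega^m$ and a simplex. Hence there is a $\delta>0$ with $F(a,A)\ge\inf Q+\delta\|a\|^2$ on $\mathbb R^m\times\mathcal M_m$. The continuous function $F$ therefore attains its minimum on this set, at a pair which we now call $(a,A)$. By the reduction above, this pair minimizes $F$ on all of $\mathbb R^m\times\mathcal M$. Write $A=\sum_j\lambda_jG_{\mathbf x}(\omega_j)$ with at most $m$ terms, all with positive weight, and set

$$\hat p:=\sum_j\lambda_j\delta_{\omega_j},\qquad \hat c:=-2\mu a,\qquad w:=Aa,$$

where $\delta_\omega$ is the unit mass at $\omega$. Then $\hat K_{\mathbf x}=A$.

*Step 2: variation along a segment.* Take $v\in\mathbb R^m$ and $B\in\mathcal M$. For $t\in[0,1]$, put $w_t:=w+t(v-w)$ and $A_t:=A+t(B-A)\in\mathcal M$. Minimality and the convexity of $Q$ give

$$F(a,A)\le F(A_t^{-1}w_t,A_t)\le(1-t)Q(w)+tQ(v)+\mu(w_t,A_t^{-1}w_t).$$

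The last expression is smooth in $t$ and equals $F(a,A)$ at $t=0$, so its derivative there is nonnegative. The derivative of $A_t^{-1}$ at $t=0$ is $-A^{-1}(B-A)A^{-1}$, and $A^{-1}w=a$. We obtain

$$Q(v)-Q(w)+2\mu(a,v-w)-\mu(a,(B-A)a)\ge0,$$

that is,

$$Q(v)-Q(w)-(\hat c,v-w)\ \ge\ \frac1{4\mu}(\hat c,(B-A)\hat c),\qquad v\in\mathbb R^m,\ B\in\mathcal M. \tag{8}$$

*Step 3: two special cases of (8).* With $B=A$, inequality (8) says that $Q^*(\hat c)=(\hat c,w)-Q(w)$. Hence, by (3), for every $c\in\mathbb R^m$,

$$Q^*(c)-Q^*(\hat c)\ge(c-\hat c,w)=-\frac1{2\mu}(c-\hat c,A\hat c),$$

and so

$$R(c,\hat K)-R(\hat c,\hat K)\ge\frac1{4\mu}\big(c-\hat c,A(c-\hat c)\big).$$

Thus $\hat c$ is the only minimizer of $R(\cdot,\hat K)$, which gives the right inequality in (5). If $Q^*$ is differentiable, the minimizers of the convex function $R(\cdot,\hat K)$ are exactly the zeros of its gradient. This proves the assertion about (7).

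With $v=w$ and $B=G_{\mathbf x}(\omega)$, inequality (8) says that

$$R(\hat c,G(\omega))\le R(\hat c,\hat K),\qquad\omega\in\Omega. \tag{9}$$

Integrating (9) against any $p\in\mathcal P(\Omega)$ gives the left inequality in (5). Integrating it against $\hat p$ gives an equality. So equality holds in (9) at every atom of $\hat p$, which is (6). □

Let us compare this argument with earlier ones. The proof in [2] minimizes $c\mapsto\max\{R(c,G(\omega)):\omega\in\Omega\}$ and then calls on four results:

- a formula for the directional derivatives of a maximum over a compact set, whose proof is in [11];
- the closedness of the convex hull of a compact subset of $\mathbb R^m$;
- strict separation of a point from a closed convex set;
- Carathéodory's theorem.

Here the first three are replaced by the derivative in Step 2. Of the fourth, only the elimination written out in Step 1 remains. Another route would be to quote a minimax theorem for $R$, or duality for a semi-infinite program such as the one formulated in [7], and to reduce the number of atoms afterwards. That route leaves the existence of the saddle point to the quoted result. The proof above does not use even the identity $Q^{**}=Q$ or the existence of subgradients, since (8) exhibits the one subgradient that is needed.

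The closest precedent for Step 1 is due to Micchelli and Pontil [11]. They apply Carathéodory's theorem at a minimizer whose existence has been proved separately, and obtain $m+2$ basic kernels for continuous losses. They characterize the solution for the square loss. Step 1 is the textbook elimination behind Carathéodory's theorem together with a rescaling of $a$. Because it is carried out before minimizing, it also supplies the compactness.

The change of variables $w=Aa$ appears in Dinuzzo [5], where it makes the problem convex for finitely many kernels. Differentiating along a segment of matrices is the standard way to prove equivalence theorems in optimal design [9], and Kang and Xu [8] apply it to kernel learning with the square loss. Indeed, minimizing $(w,A^{-1}w)$ for fixed $w$ is Elfving's design problem [6], in the multiresponse form of [4, 13]. Bounds of $m$ atoms are familiar from Elfving's theorem and from general representer theorems [3], so we claim no novelty for that number.

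In [2], a minimax theorem is used to connect $R$ with the learning problem (1). This too can be avoided.

**Corollary 1.** *Let $\hat c$ and $\hat K$ be as constructed above, and put $\hat f:=-\frac1{2\mu}\sum_{j\in\mathbb N_m}\hat c_j\hat K(x_j,\cdot)$. Then*

$$Q_\mu(\hat f,\hat K)=-R(\hat c,\hat K)=\min\{Q_\mu(f,K):K\in\mathcal K(G),\ f\in\mathcal H_K\}.$$

**Proof.** We have $Q_\mu(\hat f,\hat K)=Q(w)+\mu(a,w)$. This equals $-R(\hat c,\hat K)$, because $Q^*(\hat c)=-2\mu(a,w)-Q(w)$.

Given $K\in\mathcal K(G)$ and $f\in\mathcal H_K$, let $h:=\sum_j\hat c_jK(x_j,\cdot)$. The reproducing property gives $\langle f,h\rangle_K=\sum_j\hat c_jf(x_j)$ and $\|h\|_K^2=(\hat c,K_{\mathbf x}\hat c)$. Using (3), completing the square and then using (5), we get

$$Q_\mu(f,K)\ge\langle f,h\rangle_K-Q^*(\hat c)+\mu\|f\|_K^2\ge-\frac{\|h\|_K^2}{4\mu}-Q^*(\hat c)=-R(\hat c,K)\ge-R(\hat c,\hat K).\qquad\square$$

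Finally, for no $m$ can the number of atoms in Theorem 1 be lowered. Take $\mathcal X=\mathbf x=\Omega=\mathbb N_m$, $Q(v)=\sum_j(v_j-1)^2$ and $G_{\mathbf x}(j)=I+e_je_j^\top$, where $e_j$ is the $j$-th coordinate vector. Then $Q^*(c)=\sum_j(c_j^2/4+c_j)$, and a convex combination $K=\sum_j\lambda_jG(j)$ has

$$\min\{R(c,K):c\in\mathbb R^m\}=-\sum_{j\in\mathbb N_m}\frac{\mu}{\mu+1+\lambda_j}.$$

Any kernel $\hat K$ satisfying (5) maximizes this quantity. The right side is strictly concave and symmetric in $\lambda$, so its only maximizer on the simplex has all $\lambda_j=1/m$. Hence all $m$ basic kernels are needed.

## 4 Conclusion

We have proved the saddle point theorem of [2] from a linear dependence, the attainment of a minimum on a compact set, and the derivative of a matrix inverse. Its optimality conditions all follow from the single inequality (8), in which varying the fitted values gives one side of the saddle point and varying the kernel gives the other. The loss is never differentiated, so the hinge loss of support vector machines is covered as well. An extension to nonsmooth losses was announced without proof in [2].
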